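\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Minimax Generalization Error of Every Convex Surrogate\\ for Learning to Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In learning to rank, a linear scoring function is commonly trained by minimizing a convex surrogate on $n$ queries with $m$ documents each. Chaudhuri and Tewari showed that the excess surrogate risk has a bound free of $m$ whenever the $l_\infty$ Lipschitz constant of the surrogate does. We determine how far this result can be improved for each individual surrogate. First, we give a formula for the dimension-free minimax excess risk, correct up to absolute constants for \emph{every} convex surrogate, list length, norm bound and sample size. Second, we derive a \emph{necessary and sufficient} condition for an $O(1/\sqrt n)$ bound that is independent of $m$. Under a mild normalization, the Lipschitz condition on bounded sets is necessary, although the Lipschitz constant need not give the right rate. Third, we compute the rate for several surrogates. RankSVM has rate $m^2/\sqrt n$. The best unit-margin structured surrogate with fixed position weights has rate $(\log m)/\sqrt n$. We also construct a hinge surrogate with Lipschitz constant of order $m$ and minimax rate $m^{1/2}/\sqrt n$, on which squared-norm regularization cannot beat $m^{3/4}/\sqrt n$.
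\end{abstract}

\section{Introduction}

In learning to rank, each training example is a query, a list of documents and a vector of relevance labels. The learner must produce a function that orders the documents of a new query. The usual method is to score the documents with a linear function and sort the scores. Measures such as NDCG \cite{jarvelin} are discontinuous in the scores, so training minimizes a \emph{surrogate} loss in their place.

Many convex surrogates are available. RankSVM \cite{herbrich} and RankBoost \cite{freund} sum a penalty over pairs of documents. ListNet \cite{cao}, the structured large margin surrogate of \cite{cls} and the $SLAM$ family of \cite{ct} treat the list as a whole. One way to compare them is to ask how their generalization error grows with the number $m$ of documents per query.

Chaudhuri and Tewari \cite[Theorem 8 and Corollary 9]{ct} bounded the excess risk of regularized empirical risk minimization by a multiple of $L/\sqrt n$, where $L$ is the Lipschitz constant of the surrogate in the $l_\infty$ norm. Thus $L=O(1)$ is a \emph{sufficient} condition for a bound that is independent of $m$. They showed that $SLAM$ and ListNet meet the condition, while RankSVM and the surrogate of \cite{cls} do not. Failing a sufficient condition does not show that a surrogate generalizes badly. The growth in $m$ could come from the analysis, from the estimator or from the surrogate.

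This paper makes three contributions. First, we define a modulus of a convex surrogate, and prove that it equals the minimax excess risk up to absolute constants. Nothing beyond convexity is assumed. Second, we identify the best constant in a $1/\sqrt n$ bound as an explicit function of the subgradients, which yields a converse to the condition of \cite{ct}. Third, we apply these results. For RankSVM and for structured surrogates, no estimator can remove the growth in $m$. For some other surrogates the Lipschitz bound is off by a square, and reaching the true rate can require a different estimator.

Proofs and calculations are collected in the appendix.

\section{Problem Definition}

A list is a matrix $X\in\reals^{m\times d}$ whose rows have $l_2$ norm at most $R_X$. Its relevance vector $R$ belongs to a finite set $\mathcal Y$. A parameter $w\in\reals^d$ with $\|w\|_2\le B$ gives the score vector $Xw$, which lies in the cube
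\[
Q=[-\rho,\rho]^m,\qquad \rho=BR_X .
\]
A \emph{convex surrogate} is any function $\ell:\reals^m\times\mathcal Y\to\reals$ that is convex in its first argument. Under a distribution $P$ on pairs $(X,R)$, the risk of $w$ is $\cL(w)=\E\,\ell(Xw,R)$.

A learner, possibly randomized, maps $n\ge1$ iid examples to a parameter $\hat w$ with $\|\hat w\|_2\le B$. We study the minimax excess risk
\[
\cE_n=\cE_n(\ell,\rho)=\sup_{d}\ \inf_{\hat w}\ \sup_P\ \Big\{\E\,\cL(\hat w)-\min_{\|w\|_2\le B}\cL(w)\Big\}.
\]
This is the best dimension-free bound of the kind proved in \cite{ct}. The surrogate is fixed and known to the learner. Only the distribution is chosen adversarially.

By a \emph{pair} $(s,g)$ we mean a point $s\in Q$ and a subgradient $g$ of $\ell(\cdot,R)$ at $s$, for some $R\in\mathcal Y$. We define
\[
L=\sup_{(s,g)}\|g\|_1,\qquad L_0=\sup_{(0,g)}\|g\|_1,\qquad \Gamma=\sup_{(s,g)}\big(-\ip gs\big).
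\]
Here $L$ is the Lipschitz constant of \cite{ct}, restricted to $Q$. The number $\Gamma\ge0$ is the fastest rate at which scaling up the scores can reduce the loss. It is zero exactly when $s=0$ minimizes every $\ell(\cdot,R)$. The cost of shrinking the scores by a factor $\theta\in[0,1]$ is
\[
S(\theta)=\max_{R\in\mathcal Y,\ s\in Q}\{\ell(\theta s,R)-\ell(s,R)\}.
\]
This function is continuous, convex and nonnegative, with $S(1)=0$. Hence it is nonincreasing. It also satisfies $S(\theta\theta')\le S(\theta)+S(\theta')$.

We write $x_+=\max(x,0)$, and use $\asymp$ for equality up to absolute constants.

\section{A Modulus for Convex Surrogates}

Move a score vector $s$ a fraction $\tau$ of the way toward an arbitrary $v\in Q$, and then shrink the result by a factor $\theta$ fixed in advance. Our modulus is the largest resulting increase in loss, discounted when $\tau$ exceeds $1/\sqrt n$:
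\begin{equation}\label{eq:modulus}
\omega_n=\inf_{0\le\theta\le1}\ \ \sup_{\substack{R\in\mathcal Y,\ s,v\in Q\\ 0\le\tau\le1/2}}\ \frac{\ell\big(\theta((1-\tau)s+\tau v),R\big)-\ell(s,R)}{1+n\tau^2}.
\end{equation}
It involves no distribution and no feature vectors. We call $\theta$ \emph{$\alpha$-admissible} if the supremum in Eq.~\ref{eq:modulus} is at most $\alpha$.

\subsection{Properties of the Modulus}

The choice $\theta=1$ gives the Lipschitz bound, and $\theta=0$ gives the excess risk of the parameter $w=0$. Intermediate values can do much better than both.

\begin{lem}\label{lem:basic}
If $\theta$ is $\alpha$-admissible, then $S(\theta)\le\alpha$ and $(1-\theta)\Gamma\le\alpha$. Moreover, for every pair $(s,g)$ and every $\tau\in[0,1/2]$,
\begin{equation}\label{eq:grad}
\theta\tau\big(\rho\|g\|_1-\ip gs\big)-(1-\theta)\ip gs\le\alpha(1+n\tau^2).
\end{equation}
The modulus satisfies
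\begin{equation}\label{eq:simple}
\min\Big\{\frac\Gamma2,\frac{\rho L_0}{5\sqrt n}\Big\}\le\omega_n\le\min\Big\{S(0),\frac{\rho L}{\sqrt n}\Big\}.
\end{equation}
\end{lem}

\section{Minimax Generalization Error}

Our main theorem says that the modulus determines the minimax excess risk.

\begin{thm}\label{thm:main}
For every convex surrogate and all $m,n\ge1$ and $\rho>0$,
\[
\frac{\omega_n}{700}\ \le\ \cE_n\ \le\ 12\,\omega_n .
\]
The lower bound holds in each fixed dimension $d>9n$.
\end{thm}

{\bf Lower bound}: We start from lists with two features, and spread the second feature over $k$ coordinates with unknown signs. The learner then loses at least half of the benefit of that feature, whatever the shape of the loss.

\begin{lem}\label{lem:hidden}
Let $B=R_X=1$. Let $(a,b,R)$ be a random triple taking finitely many values, where $a,b\in\reals^m$ and $a_j^2+b_j^2\le1$ for all $j$. Put $\Phi(t,\mu)=\E\,\ell(ta+\mu b,R)$. For every positive integer $k\ge 9n\Pr(b\ne0)$,
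\[
\cE_n\ \ge\ \frac12\Big(\min_{|t|\le1}\Phi(t,0)-\min_{t^2+k\mu^2\le1}\Phi(t,\mu)\Big).
\]
This holds in each fixed dimension $d>k$.
\end{lem}

A learner might avoid a steep part of the surrogate by rescaling its scores. To prevent this, we mix three kinds of lists. One penalizes shrinking, one penalizes enlarging, and one places the scores in the steep part.

{\bf Upper bound}: Take $\alpha>\omega_n$ and an $\alpha$-admissible $\theta$. We replace the squared-norm regularizer of \cite{ct} by a logarithmic barrier, and shrink the solution:
\begin{equation}\label{eq:estimator}
\begin{split}
\tilde w&=\argmin_{\|w\|_2<B}\Big\{\sum_{i=1}^n\ell(\theta X^{(i)}w,R^{(i)})-5\alpha(n+1)\log\Big(1-\frac{\|w\|_2^2}{B^2}\Big)\Big\},\\
\hat w&=\frac{\theta}{2-\theta}\,\tilde w .
\end{split}
\end{equation}
We show that this estimator has expected excess risk at most $12\alpha$.

The closest results for ranking are upper bounds. Besides \cite{ct}, these include the $l_2$ Lipschitz bound of \cite{cw} and the bounds of \cite{tc}, which also cover non-convex surrogates and give optimistic rates for smooth ones. Lower bounds such as those of \cite{agarwal,sst} concern the worst loss in a class, and do not give the rate of a prescribed loss. Sharp analyses of prescribed scalar losses exist for the squared loss \cite{shamir} and the logistic loss \cite{hkl}. Those papers also treat low dimensions, which we do not. We know of no earlier formula that covers every convex loss, even for $m=1$.

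Several of our ingredients are classical. Describing minimax rates by a modulus goes back to \cite{dl}. Hiding random signs in a region of small probability is the method of \cite{ehkv}. The upper bound is a leave-one-out stability argument, as in \cite{be,ssss}. The two properties of the barrier that we use come from interior point theory \cite{nn}, and barriers were used as regularizers in \cite{ahr}. We prove both properties where they are needed.

\section{A Necessary and Sufficient Condition}

We now identify the quantity that replaces $\rho L$ in the bound of \cite{ct}. Set $K=0$ if $\Gamma=0$. Otherwise set
\begin{equation}\label{eq:K}
K=K(\ell,\rho)=\sup_{(s,g)}\ \big(\rho\|g\|_1-\ip gs\big)\sqrt{\frac{\Gamma}{\Gamma+\ip gs_+}} .
\end{equation}

\begin{thm}\label{thm:K}
For every convex surrogate and every $\rho>0$,
\[
\liminf_{n\to\infty}\sqrt n\,\cE_n\ \asymp\ \sup_{n}\sqrt n\,\cE_n\ \asymp\ K .
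\]
In particular, convex surrogates $\ell_m$, one for each list length, admit a bound $C/\sqrt n$ with $C$ independent of $m$ if and only if $\sup_mK(\ell_m,\rho)<\infty$.
\end{thm}

The first factor in Eq.~\ref{eq:K} is the largest increase of the linearized loss within $Q$. The second has the following interpretation. At a risk minimizer, subgradients can be chosen with $\E\ip gs\le0$, and each list contributes at least $-\Gamma$ to this mean. Lists with $\ip gs\ge W>0$ therefore have probability at most $\Gamma/(\Gamma+W)$.

When $\Gamma>0$, the definition gives
\begin{equation}\label{eq:sandwich}
\rho L_0\le K\le2\rho L .
\end{equation}
So the bound of \cite{ct} has the right order whenever the surrogate is about as steep at tied scores as it is anywhere else.

For a converse stated in terms of $L$, some normalization is needed, since the loss $m\|s\|_\infty$ has $L=m$ and $\cE_n=0$. Call a family $(\ell_m)$ \emph{nondegenerate} if there are constants $\rho_0,G>0$ such that, for each $m$, some $R$ and some $s$ with $\|s\|_\infty\le\rho_0$ satisfy $\ell_m(s,R)\le\ell_m(0,R)-G$. This holds for any family that upper bounds the NDCG induced loss and vanishes on lists ranked correctly with unit margin.

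\begin{cor}\label{cor:necessary}
For a nondegenerate family of convex surrogates, the following are equivalent.
\begin{enumerate}
\item[(i)] For every $\rho$, $\sup_m\cE_n(\ell_m,\rho)\to0$ as $n\to\infty$.
\item[(ii)] For every $\rho$, $\sup_m\cE_n(\ell_m,\rho)=O(1/\sqrt n)$.
\item[(iii)] For every $\rho$, the constant $L$ of $\ell_m$ on $[-\rho,\rho]^m$ is bounded uniformly in $m$.
\end{enumerate}
\end{cor}

Thus the condition of \cite{ct}, restricted to bounded sets, is necessary for any vanishing rate that is independent of $m$.

\subsection{Application to Existing Surrogates}\label{sec:applications}

In this subsection $m\ge2$, and $\mathcal Y$ consists of the nonconstant binary vectors.

For $SLAM$ with the NDCG or MAP weights of \cite{ct}, we have $\cE_n\asymp\min\{1,\rho/\sqrt n\}$. For ListNet, $K\asymp\rho$. For RankSVM, $\cE_n\asymp m^2\min\{1,\rho/\sqrt n\}$. In all three cases the Lipschitz bound is optimal for large $n$. (The Lipschitz constant of RankSVM is given as $O(m)$ in \cite{ct}. Its order is $m^2$, as in \cite{tc}.)

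For the exponential surrogate of RankBoost and $\rho\ge1$, we have $K\asymp m^2e^{\rho}/\sqrt\rho$, whereas $\rho L\asymp m^2\rho e^{2\rho}$. Here the Lipschitz bound has the right dependence on $m$, but twice the right exponent in $\rho$.

The structured surrogate of \cite{cls} uses position weights $A_1\ge\dots\ge A_m$, not all equal, that do not depend on $R$. Let $\pi^{-1}(i)$ be the position of document $i$ in a ranking $\pi$, and fix a correct ranking $\pi_R$ for each $R$. The surrogate is
\[
\ell_A(s,R)=\max_\pi\Big\{1-NDCG(\pi,R)+\sum_{i=1}^ms_i\big(A_{\pi^{-1}(i)}-A_{\pi_R^{-1}(i)}\big)\Big\}.
\]
Here $NDCG(\pi,R)=\sum_iR_iD(\pi^{-1}(i))/Z_r$, where $D(i)=1/\log_2(i+1)$, $r$ is the number of relevant documents, and $Z_r=\sum_{i\le r}D(i)$.

Scaling $A$ down reduces $L$, but increases the margin needed to make the loss vanish. To compare with $SLAM$, we say that $\ell_A$ has \emph{unit margin} if $\ell_A(R,R)=0$ for all $R\in\mathcal Y$. Every $SLAM$ loss has this property.

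\begin{proposition}\label{prop:structured}
We have $K(\ell_A,\rho)\asymp\rho\sum_i|A_i-A_{m+1-i}|$. For $m\ge5$, the smallest value of $K$ among unit-margin surrogates $\ell_A$ has order $\rho\log m$. This order is attained by $A_i=1/i$.
\end{proposition}

Linearly decreasing weights, as considered in \cite{ct}, give $K\asymp\rho m^2$. Better weights reduce the factor $m^2$ to $\log m$, but no unit-margin choice of weights and no estimator can match $SLAM$.

\subsection{Suboptimality of Squared-Norm Regularization}

Let $\mathcal Y$ consist of the vectors in $\{0,1,2\}^m$ with exactly one entry equal to $2$. Consider the hinge surrogate
\begin{equation}\label{eq:hinge}
\ell(s,R)=\sum_{j:R_j=2}(2-s_j)_++\sum_{j:R_j=1}(s_j-1)_++\frac1{\sqrt m}\sum_{j:R_j=0}(s_j)_+ .
\end{equation}
Let $\hat w_\lambda$ be the estimator of \cite{ct}, which minimizes the empirical risk plus $\frac\lambda2\|w\|_2^2$ over $\|w\|_2\le B$.

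\begin{proposition}\label{prop:ridge}
Let $R_X=1$, $B=8$ and $m\ge17$. The surrogate in Eq.~\ref{eq:hinge} has $L\asymp m$ and $K\asymp\sqrt m$. For every $n\ge256\,m^{3/2}$ and every $\lambda>0$, there is a distribution on which $\hat w_\lambda$ has expected excess risk at least $m^{3/4}/(288\sqrt n)$.
\end{proposition}

Hence a sharper analysis of $\hat w_\lambda$, with $\lambda$ set in advance, could not have given Theorem~\ref{thm:main}.

\section{Conclusion}

We determined the dimension-free minimax excess risk of every convex ranking surrogate, up to absolute constants. For nondegenerate surrogates, the Lipschitz condition of \cite{ct} on bounded sets decides \emph{whether} the list length matters. The constant $K$ decides \emph{how much} it matters.

Three questions remain. First, our lower bound applies to learners that return a parameter in the given ball. What is the formula for learners that may return any scoring function? Second, what is the rate when $d$ is much smaller than $n$? Third, does some modulus describe each non-convex surrogate? Both halves of our proof use convexity.

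\newpage
\appendix
\section{Appendix}

We omit the argument $R$ when it is fixed. Replacing $\ell(s,R)$ by $\ell(\rho s,R)$ and setting $B=R_X=1$ changes neither $\cE_n$ nor $\omega_n$. We use this normalization in the proof of Theorem~\ref{thm:main}.

\subsection{Proof of Lemma \ref{lem:basic}}

Taking $\tau=0$ in Eq.~\ref{eq:modulus} gives $S(\theta)\le\alpha$. For a pair $(s,g)$, take $v=\rho\,\mathrm{sign}(g)$. The numerator in Eq.~\ref{eq:modulus} is at least $\ip g{\theta\tau(v-s)-(1-\theta)s}$, which proves Eq.~\ref{eq:grad}. Its case $\tau=0$ gives $(1-\theta)\Gamma\le\alpha$.

For the upper bounds in Eq.~\ref{eq:simple}, take $\theta=0$ and $\theta=1$. In the second case the numerator is at most $2\rho L\tau$, and $2\tau/(1+n\tau^2)\le1/\sqrt n$.

For the lower bound, suppose $\omega_n<\alpha\le\Gamma/2$. An $\alpha$-admissible $\theta$ is then at least $1/2$. Eq.~\ref{eq:grad} with $s=0$ and $\tau=1/(2\sqrt n)$ gives $\rho L_0/(4\sqrt n)\le5\alpha/4$. Let $\alpha$ decrease to $\omega_n$. \qed

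\subsection{Proof of Lemma \ref{lem:hidden}}

Call the two minima $V_0$ and $V$, so that $V_0\ge V$. Work in $\reals^{k+1}$ with basis $\e_0,\dots,\e_k$. In higher dimensions, pad the features with zeros.

Draw $\sigma$ uniformly from $\{\pm1\}^k$. An example from $P_\sigma$ is generated by drawing $(a,b,R)$ and an independent uniform index $I\in\{1,\dots,k\}$, and setting
\[
X=a\,\e_0^\top+\sigma_I\,b\,\e_I^\top .
\]
The rows have norm at most $1$. The risk of $w=(t,z)$ is $\frac1k\sum_i\Phi(t,\sigma_iz_i)$. By Jensen's inequality it is at least $\Phi(t,\mu)$, where $\mu=\ip\sigma z/k$ satisfies $k\mu^2\le\|z\|_2^2$. Equality holds for $z=\mu\sigma$. So the minimum risk over the unit ball is $V$.

Call an index \emph{seen} if it occurs in a training example with $b\ne0$. Let $q$ be the fraction of indices that are seen, so that $\E q\le1/9$. Condition on the training triples and indices, the seen signs and the learner's randomness. The output $(t,z)$ is now fixed, and the unseen signs are still uniform.

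Put $\beta=\sqrt{(1-t^2)/k}$ and $H=\Phi(t,0)-V\ge V_0-V$. If $\beta=0$, then $z=0$ and the excess risk is $H$. Suppose $\beta>0$. For an unseen index, convexity gives $\E\,\Phi(t,\sigma_iz_i)\ge\Phi(t,0)$. For the seen indices, note that $\Phi(t,\mu)\ge V$ whenever $|\mu|\le\beta$. By convexity,
\[
\Phi(t,\mu)\ge\Phi(t,0)-(1+|\mu|/\beta)H\qquad\text{for all }\mu\in\reals.
\]
By the Cauchy--Schwarz inequality, $\sum_{i\text{ seen}}|z_i|\le k\beta\sqrt q$. The conditional excess risk is therefore at least $(1-q-\sqrt q)H$. It is also nonnegative, so in all cases it is at least $(1-q-\sqrt q)(V_0-V)$.

Finally, $\E(1-q-\sqrt q)\ge1-\frac19-\frac13>\frac12$. Some $\sigma$ attains at least the average excess risk. \qed

\subsection{Proof of Theorem \ref{thm:main}: Lower Bound}

Fix $\xi>\cE_n$. We show that $\omega_n\le700\xi$. We use Lemma~\ref{lem:hidden} only with $k\le9n$, so the argument also applies in each fixed dimension $d>9n$.

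{\bf Step 1: choosing a shrinking factor.} If $S(0)\le4\xi$, Eq.~\ref{eq:simple} finishes the proof. Otherwise choose $\theta\in(0,1)$ with $S(\theta)=4\xi$, and put $\eps=1-\theta$. Since $S(\theta^j)\le4j\xi$ and $\theta^j\le\exp(-j\eps)$,
\begin{equation}\label{eq:S}
S(x)\le4\xi\,\big\lceil\eps^{-1}\log(1/x)\big\rceil\qquad(0<x<1).
\end{equation}
Let $(s_0,R_0)$ attain $S(\theta)$, and put $\varphi(x)=\ell(xs_0,R_0)$. The chord of $\varphi$ over $[\theta,1]$ has slope $-4\xi/\eps$. Chord slopes of a convex function are nondecreasing in both endpoints, so
\begin{equation}\label{eq:chord}
\varphi(x)-\varphi(x')\ge\frac{4\xi}{\eps}(x'-x)\qquad\text{whenever }x<x',\ x\le\theta,\ x'\le1 .
\end{equation}

{\bf Step 2: a local inequality.} We claim that for every $R$, whenever $0<\delta\le1-\|s\|_\infty$ and $\|h\|_\infty\le\delta/4$,
\begin{equation}\label{eq:local}
\ell(\theta(s+h),R)-\ell(s,R)\le\xi\Big(10+288\,n\,\frac{\|h\|_\infty^2}{\delta^2}\Big).
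\end{equation}
Call the left side $J$. If $h=0$, then $J\le4\xi$. Otherwise put $\eta=\|h\|_\infty/\delta\le1/4$ and
\[
k=\min\Big\{9n,\Big\lfloor\frac1{8\eta^2}\Big\rfloor\Big\},\qquad p=\frac k{9n},\qquad t_0=1-\frac\delta4,\qquad\mu_0=\sqrt{\frac\delta{4k}} .
\]
Then $k\ge1$, $t_0^2+k\mu_0^2\le1$ and $1/p\le1+144n\eta^2$. Consider three distributions of triples:
\begin{enumerate}
\item the point mass at $(s_0/(2t_0),\,0,\,R_0)$;
\item the point mass at $(-s_0/(2t_0),\,0,\,R_0)$;
\item $((s+h)/t_0,\,-h/\mu_0,\,R)$ with probability $p$, and $(0,0,R)$ otherwise.
\end{enumerate}
All three satisfy $a_j^2+b_j^2\le1$. For the third, this is because $|a_j|\le(1-3\delta/4)/t_0\le1-\delta/2$ and $b_j^2\le4k\eta^2\delta\le\delta/2$.

For $|x|\le1/t_0$, the differences $\Phi(xt_0,0)-\Phi(t_0,\mu_0)$ under the three distributions are the convex functions
\begin{align*}
r_1(x)&=\varphi(x/2)-\varphi(1/2),\\
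r_2(x)&=\varphi(-x/2)-\varphi(-1/2),\\
r_3(x)&=p\,\big[\ell(x(s+h),R)-\ell(s,R)\big].
\end{align*}
By Eq.~\ref{eq:chord}, $r_1(x)\ge2\xi$ for $x\le\theta$, and $r_2(x)\ge2\xi$ for $x\ge1+\eps$. For the remaining $x$, we have $x(s+h)\in Q$ and $\theta^2\le\theta/x\le1$. Hence
\[
r_3(x)\ge p\,(J-S(\theta^2))\ge p\,(J-8\xi).
\]

Suppose $p(J-8\xi)\ge2\xi$. Then $\max_ir_i\ge2\xi$ on the whole interval. For finitely many continuous convex functions on a compact interval, the minimax theorem \cite{sion} gives a convex combination whose minimum equals $\min_x\max_ir_i(x)$. The corresponding mixture of the three distributions has $\Pr(b\ne0)\le p$. Lemma~\ref{lem:hidden} then gives $\cE_n\ge\xi$, a contradiction. So $J\le8\xi+2\xi/p$, which proves Eq.~\ref{eq:local}.

It remains to pass from Eq.~\ref{eq:local} to the modulus, in which $s$ may lie on the boundary of $Q$. Fix $R$, points $s,v\in Q$ and $\tau\in[0,1/2]$. Write $s'=(1-\tau)s+\tau v$.

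{\bf Step 3: the case $\eps\ge1/16$.} Apply Eq.~\ref{eq:local} at $s/5$, with $h=\tau(v-s)/5$ and $\delta=4/5$. Here $\|h\|_\infty/\delta\le\tau/2\le1/4$. By Eq.~\ref{eq:S}, $S(1/5)\le104\xi$. Therefore
\[
\ell(\theta s'/5)-\ell(s)\le\xi(114+72n\tau^2),
\]
and $\theta/5$ is $114\xi$-admissible.

{\bf Step 4: the case $\eps<1/16$.} First apply Eq.~\ref{eq:local} at the origin, with label $R_0$, $\delta=1$ and $h=-s_0/(4\sqrt n)$. Together with Eq.~\ref{eq:chord}, this gives $\theta\xi/(\eps\sqrt n)\le28\xi$. Hence
\begin{equation}\label{eq:eps}
1/\eps\le30\sqrt n .
\end{equation}
We show that $\vartheta=1-8\eps$ is $700\xi$-admissible. Define
\[
\nu=\tfrac43(8\eps+\vartheta\tau),\qquad c=\frac{\vartheta\tau}\nu,\qquad\delta_1=\frac34-c=\frac{8\eps}\nu .
\]
Then $0<\nu\le1$, $0\le c<3/4$, $\delta_1\ge8\eps$, and
\begin{equation}\label{eq:mix}
\vartheta s'=(1-\nu)s+\nu\,(s/4+cv).
\end{equation}

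Join $s/2$ to $s/4+cv$ by the path $y(u)=(1-u)s/2+2ucv$, for $0\le u\le1/2$. By the triangle inequality, $1-\|y(u)\|_\infty\ge\delta(u)$, where $\delta(u)$ is the affine function with $\delta(0)=1/2$ and $\delta(1/2)=\delta_1$. Take $h=2\eps cv/\theta$. Then $\|h\|_\infty\le2\eps\le\delta(u)/4$. Extending $y$ affinely to all of $\reals$, we have
\[
\theta(y(u)+h)=y\big(u+\eps(1-u)\big).
\]
The function $\psi(u)=\ell(y(u))$ is convex, so its right derivative is at most any forward difference quotient. Eq.~\ref{eq:local}, with $1-u\ge1/2$ and $\theta\ge15/16$, gives
\[
\psi'(u)\le\frac{20\xi}\eps+\frac{2700\,\xi n\eps c^2}{\delta(u)^2}\qquad(0\le u\le1/2).
\]
We integrate, using $\int_0^{1/2}\delta(u)^{-2}du=1/\delta_1$. By Eq.~\ref{eq:S}, $\ell(s/2)-\ell(s)\le4\xi/\eps$. So
\[
\ell(s/4+cv)-\ell(s)\le\frac{14\xi}\eps+\frac{2700\,\xi n\eps c^2}{\delta_1}.
\]
By Eq.~\ref{eq:mix} and convexity, $\ell(\vartheta s')-\ell(s)$ is at most $\nu$ times the right side. Using Eq.~\ref{eq:eps},
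\[
\frac\nu\eps\le11+40\tau\sqrt n\le31+20n\tau^2,\qquad\frac{\nu c^2}{\delta_1}=\frac{(\nu c)^2}{\nu\delta_1}\le\frac{\tau^2}{8\eps}.
\]
Hence $\ell(\vartheta s')-\ell(s)\le\xi(434+618n\tau^2)$. In every case $\omega_n\le700\xi$, and we let $\xi$ decrease to $\cE_n$. \qed

\subsection{Proof of Theorem \ref{thm:main}: Upper Bound}

Fix $\alpha>\omega_n$ and an $\alpha$-admissible $\theta$. Put
\[
\eps=1-\theta,\qquad N=n+1,\qquad\Lambda=5\alpha N,\qquad\Omega(w)=-\log(1-\|w\|_2^2).
\]

{\bf Step 1: subgradients in the parameter.} For an example $(X,R)$, let $f(w)=\ell(\theta Xw,R)$. Let $\|w\|_2\le1$ and $\gamma\in\partial f(w)$. Then $\gamma=\theta X^\top g$ for a pair $(s,g)$ with $s=\theta Xw$. Thus $\|\gamma\|_2\le\theta\|g\|_1$ and $\ip\gamma w=\ip gs$. It follows that
\[
\|\gamma\|_2-\ip\gamma w\le\theta\big(\|g\|_1-\ip gs\big)-\eps\ip gs .
\]
By Lemma~\ref{lem:basic}, $-\eps\ip gs\le\alpha$. Eq.~\ref{eq:grad} now gives
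\begin{equation}\label{eq:param}
\tau\big(\|\gamma\|_2-\ip\gamma w\big)-\eps\ip\gamma w\le\alpha(2+n\tau^2)\qquad(0\le\tau\le1/2).
\end{equation}

{\bf Step 2: the minimizer on $N$ examples.} Draw $N$ iid examples, with functions $f_1,\dots,f_N$. Let $w$ minimize $\sum_jf_j+\Lambda\Omega$ on the open unit ball, and let $w_i$ minimize the same objective with $f_i$ left out. These minimizers exist and are unique. There are $\gamma_i\in\partial f_i(w)$ with
\[
\sum_i\gamma_i=-\Lambda\nabla\Omega(w)=-\frac{2\Lambda w}{1-\|w\|_2^2}.
\]
For every $u$ in the unit ball, therefore,
\begin{equation}\label{eq:bias}
\sum_i\big(f_i(w)-f_i(u)\big)\le\frac{2\Lambda\ip w{u-w}}{1-\|w\|_2^2}\le\frac{2\Lambda\|w\|_2}{1+\|w\|_2}\le\Lambda .
\end{equation}
Let $\kappa_i=\|\gamma_i\|_2-\ip{\gamma_i}w\ge0$. If $\kappa\ne0$, apply Eq.~\ref{eq:param} to $\gamma_i$ with $\tau=\kappa_i/(2\|\kappa\|_2)$, and sum over $i$. Since $\sum_i\ip{\gamma_i}w\le0$, we get $\|\kappa\|_2/2\le\alpha(2N+n/4)$. So $\|\kappa\|_2\le\Lambda$.

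{\bf Step 3: stability.} Write $w_i=(1-\tau_i)w+\tau_iv_i$ with $\|v_i\|_2=1$ and $0\le\tau_i<1$. The function $\sum_{j\ne i}f_j$ has the subgradient $-\Lambda\nabla\Omega(w)-\gamma_i$ at $w$, and the subgradient $-\Lambda\nabla\Omega(w_i)$ at $w_i$. Monotonicity of subgradients gives
\[
\Lambda\ip{\nabla\Omega(w_i)-\nabla\Omega(w)}{w_i-w}\le\ip{\gamma_i}{w_i-w}\le\tau_i\kappa_i .
\]
The quadratic $t\mapsto1-\|w+t(v_i-w)\|_2^2$ has one root at $1$ and one negative root. Along this line, $\Omega$ is therefore $-\log(1-t)$ plus a convex function. So the left side above is at least $\Lambda\tau_i^2/(1-\tau_i)$. We conclude that $\tau_i/(1-\tau_i)\le\kappa_i/\Lambda$, and hence
\[
\tau_i\le1/2,\qquad\sum_i\tau_i^2\le1 .
\]

{\bf Step 4: shrinking.} Let $y_i=w_i/(1+\eps)$. Then
\[
(1-\tau_i)(y_i-w)=\tau_i(v_i-y_i)-\eps y_i .
\]
Take $\gamma\in\partial f_i(y_i)$ and apply Eq.~\ref{eq:param} at $y_i$. This gives
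\[
f_i(y_i)-f_i(w)\le\ip\gamma{y_i-w}\le2\alpha(2+n\tau_i^2).
\]
These terms sum to at most $6\alpha N$. Also $f_i(u)\le\ell(X^{(i)}u,R^{(i)})+\alpha$, because $S(\theta)\le\alpha$. Combining these facts with Eq.~\ref{eq:bias},
\[
\frac1N\sum_i\ell(X^{(i)}\theta y_i,R^{(i)})\le\frac1N\sum_i\ell(X^{(i)}u,R^{(i)})+12\alpha .
\]
The vector $\theta y_i$ is the estimator of Eq.~\ref{eq:estimator}, trained on the $n$ examples other than the $i$th. Taking expectations gives $\E\,\cL(\hat w)\le\cL(u)+12\alpha$. Let $\alpha$ decrease to $\omega_n$. \qed

\subsection{Proof of Theorem \ref{thm:K}}

If $\Gamma=0$, then $w=0$ is optimal for every distribution and $\cE_n=0$. Assume $\Gamma>0$. By Theorem~\ref{thm:main}, it suffices to show that $\omega_n\le4K/\sqrt n$ and $\liminf_n\sqrt n\,\omega_n\ge K/4$.

For the first claim, put $\eps=K/(\Gamma\sqrt n)$ and $\theta=1/(1+\eps)$. Let $y=\theta((1-\tau)s+\tau v)$, let $g$ be a subgradient at $y$, and let $W=\ip gy$. Since $(1-\tau)(y-s)=\tau(v-y)-\eps y$,
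\begin{align*}
(1-\tau)\big(\ell(y)-\ell(s)\big)&\le\tau K\sqrt{1+W_+/\Gamma}-\eps W\\
&\le\frac K{\sqrt n}\Big(1+\frac{W_+-W}\Gamma+\frac{n\tau^2}4\Big)\le\frac K{\sqrt n}\Big(2+\frac{n\tau^2}4\Big).
\end{align*}
The second step is the arithmetic-geometric mean inequality, and the third uses $W\ge-\Gamma$. As $\tau\le1/2$, this $\theta$ is $(4K/\sqrt n)$-admissible.

For the second claim, fix a pair $(s,g)$. Put $W=\ip gs$ and $\tau=\sqrt{(1+W_+/\Gamma)/n}$. For large $n$, we have $\tau\le1/2$ and $\omega_n<\Gamma/2$. Take $\omega_n<\alpha\le\Gamma/2$ and an $\alpha$-admissible $\theta$. Then $1-\theta\le\alpha/\Gamma\le1/2$, and Eq.~\ref{eq:grad} gives
\[
\frac\tau2\big(\rho\|g\|_1-W\big)\le\alpha\big(1+W_+/\Gamma+n\tau^2\big)=2\alpha n\tau^2 .
\]
Thus $\sqrt n\,\omega_n\ge\frac14(\rho\|g\|_1-W)/\sqrt{1+W_+/\Gamma}$ for all large $n$. Take the lower limit in $n$, and then the supremum over pairs. \qed

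\subsection{Proof of Corollary \ref{cor:necessary}}

Eq.~\ref{eq:simple} and Theorem~\ref{thm:main} show that (iii) implies (ii), and (ii) clearly implies (i). Assume (i), and fix $\rho\ge\rho_0$. By Theorem~\ref{thm:main}, $\omega_n\to0$ uniformly in $m$. The constants below do not depend on $m$.

We first bound $L_0$. Choose $n$ with $\omega_n<\alpha:=G/4$ for all $m$, and let $\theta$ be $\alpha$-admissible for $\ell_m$. Eq.~\ref{eq:grad} with $s=0$ and $\tau=1/2$ gives $\theta\rho L_0\le C_1:=2\alpha(1+n/4)$. Also,
\[
G\le S(0)\le S(\theta^2)+\theta^2\rho L_0\le G/2+\theta C_1 .
\]
So $\theta\ge G/(2C_1)$ and $\rho L_0\le C_2:=2C_1^2/G$.

Next we bound $\Gamma$ from below. For $s\in Q$ and almost every $t\in(0,1)$,
\[
-\frac d{dt}\ell_m(ts)\le\min\{C_2,\Gamma/t\}\le\sqrt{C_2\Gamma/t}.
\]
Integrating gives $G\le2\sqrt{C_2\Gamma}$. Hence $\Gamma\ge\Gamma_0:=G^2/(4C_2)$.

Finally, choose a new $n$ with $\omega_n<\Gamma_0/2$ for all $m$. A $(\Gamma_0/2)$-admissible $\theta$ is at least $1/2$. For a pair with $\|s\|_\infty\le\rho/8$, Eq.~\ref{eq:grad} with $\tau=1/2$ gives
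\[
\Big(\frac7{32}-\frac1{16}\Big)\rho\|g\|_1\le\frac{\Gamma_0}2\Big(1+\frac n4\Big).
\]
Since $\rho$ can be arbitrarily large, (iii) follows. \qed

\subsection{Calculations for Sec.~\ref{sec:applications}}

Let $T=\lfloor m^2/4\rfloor$, the largest number of relevant--irrelevant pairs in a list.

{\bf SLAM}: The loss is $\sum_iv_i\max_{j:R_j<R_i}(1+s_j-s_i)_+$, where an empty maximum is zero. For both choices of weights in \cite{ct}, $v_i\ge0$ and $\sum_iv_i\le1$. So $L\le2$ and $S(0)\le1$. If only document $1$ is relevant, then $v_1$ is $1-D(m)$ or $1-1/m$, which is at least $1/3$. This gives $L_0\ge2/3$. Giving that document the score $\min\{\rho,1/2\}$ and the others its negative shows $\Gamma\ge\min\{1,2\rho\}/3$. Now apply Eq.~\ref{eq:simple} and Theorem~\ref{thm:main}.

{\bf RankSVM}: The loss is $\sum_{R_i>R_j}(1+s_j-s_i)_+$. Here $L=L_0=2T$ and $S(0)\le T$. Scores $\pm\min\{\rho,1/2\}$ on a balanced list give $\Gamma\ge T\min\{1,2\rho\}$. The rate follows in the same way.

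{\bf ListNet}: The gradient is $\mathrm{softmax}(s)-\mathrm{softmax}(R)$, so $L\le2$. With $\lfloor m/2\rfloor$ relevant documents, its $l_1$ norm at $s=0$ is bounded below by an absolute constant. In particular $\Gamma>0$, and Eq.~\ref{eq:sandwich} applies.

{\bf RankBoost}: The loss is $\sum e^u$, where $u=s_j-s_i\in[-2\rho,2\rho]$ runs over the pairs with $R_i>R_j$. Thus $\|g\|_1=2\sum e^u$, $W:=\ip gs=\sum ue^u$, and $\Gamma=T/e$. By the Cauchy--Schwarz inequality,
\[
\big(\rho\|g\|_1-W\big)^2=\Big(\sum(2\rho-u)e^u\Big)^2\le(W+2\Gamma)\,T\max_{|u|\le2\rho}\frac{(2\rho-u)^2e^{2u}}{ue^u+2/e}.
\]
The last ratio is $O(\rho^2e^\rho)$ for $u\le\rho$, and at most $(2\rho-u)^2e^u/\rho$ for $u\ge\rho$. Its maximum is therefore $O(e^{2\rho}/\rho)$. Since $W+2\Gamma\le2(\Gamma+W_+)$, we get $K=O(Te^\rho/\sqrt\rho)$. A balanced list with every $u$ equal to $2\rho-1$ attains this order.

\subsection{Proof of Proposition \ref{prop:structured}}

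Let $L_A=\sum_i|A_i-A_{m+1-i}|$. This equals $2\sum_i|A_i-\bar A|$, where $\bar A$ is a median of the weights. So two permutations of $A$ are at $l_1$ distance at most $L_A$, and $L\le L_A$. The reverse of $\pi_R$ minimizes NDCG, so it attains the maximum defining $\ell_A(0,R)$. Hence $L_0=L_A$.

If $R$ has one relevant document and $t>0$, then
\[
\ell_A(tR,R)=\max_j\{1-D(j)-t(A_1-A_j)\}<\ell_A(0,R).
\]
So $\Gamma>0$, and Eq.~\ref{eq:sandwich} gives $K\asymp\rho L_A$.

Suppose $\ell_A$ has unit margin. Splitting the sum $Z_r$ at $\sqrt r$ gives $Z_r\le\sqrt r+2rD(r)\le4rD(r)$. Put $h=\lceil m/2\rceil$, and take $r\ge1$ with $(r+1)^2\le h+1$, so that $D(h)\le D(r)/2$. Let $R$ have $r$ relevant documents, and swap positions $r$ and $h$ in $\pi_R$. The condition $\ell_A(R,R)=0$ gives
\[
A_r-A_{m+1-r}\ge A_r-A_h\ge\frac{D(r)-D(h)}{Z_r}\ge\frac1{8r}.
\]
Summing over these $r$ shows that $L_A$ is at least a constant times $\log m$.

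Now let $A_i=1/i$, so that $L_A=O(\log m)$. For $i\le r<j$, we have $Z_r\ge iD(i)$ and $D(j)/D(i)\ge i/j$. Thus
\[
\frac{D(i)-D(j)}{Z_r}\le\frac1i-\frac1j .
\]
Given any ranking, match each position $i\le r$ holding an irrelevant document with a position $j>r$ holding a relevant one. Summing the inequality over the matching shows $\ell_A(R,R)=0$. \qed

\subsection{Proof of Proposition \ref{prop:ridge}}

It is immediate that $L\asymp m$, $L_0\asymp\sqrt m$ and $\Gamma=2$. For a pair $(s,g)$, let $k=\sum_{j:R_j=1}g_j\in[0,m]$. Then $\|g\|_1\le1+k+\sqrt m$ and $\ip gs\ge k-2$. So $\Gamma+\ip gs_+\ge\max\{2,k\}$, and Eq.~\ref{eq:K} gives $K=O(\sqrt m)$. Eq.~\ref{eq:sandwich} gives the matching lower bound.

Put $\lambda_0=m^{3/4}/\sqrt n\le1/16$.

{\bf Case $\lambda\ge\lambda_0$}: Use a single list in which the grade $2$ document is $\lambda_0\e_0$ and all other documents are zero. The risk of $t\e_0$ is $2-\lambda_0t$ for $|t|\le8$. The estimator chooses $t=\lambda_0/\lambda\le1$, so its excess risk is at least $7\lambda_0$.

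{\bf Case $\lambda<\lambda_0$}: Let $M=\lfloor(m-1)/2\rfloor\ge\max\{8,m/3\}$, and put
\[
\Delta=\min\Big\{\frac1{\sqrt n},\frac M{2\sqrt m\,\lambda n}\Big\}\ge\frac1{6m^{1/4}\sqrt n},\qquad\beta=\frac{\sqrt m\,\lambda n\Delta}M\le\frac12 .
\]
Draw $I$ uniformly from $\{1,\dots,n^2\}$. The list contains
\begin{itemize}
\item one grade $2$ document $\e_0/2$;
\item $M$ grade $1$ documents $(1+\Delta/2)\e_0/4+\e_I/2$;
\item $M$ grade $0$ documents $\e_0/(4\sqrt m)+\beta\e_I$.
\end{itemize}
If $m$ is even, add one zero document of grade $0$. All rows have norm at most $1$.

With probability at least $1/2$, the training indices $I_1,\dots,I_n$ are distinct. We claim that in this event
\[
\hat w_\lambda=4\e_0-\Delta\sum_{i=1}^n\e_{I_i}.
\]
This vector has squared norm at most $17$. On each training list, the documents of grades $2$, $1$ and $0$ listed above have scores $2$, $1$ and $1/\sqrt m-\beta\Delta>0$. Choose slope $0$ at the grade $1$ kink, and slope $-(8\lambda+M/(2m))\in[-1,0]$ at the grade $2$ kink. The resulting subgradient of the objective has coordinates
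\[
4\lambda-\frac12\Big(8\lambda+\frac M{2m}\Big)+\frac M{4m}=0\quad\text{along }\e_0,\qquad-\lambda\Delta+\frac{M\beta}{n\sqrt m}=0\quad\text{along }\e_{I_i},
\]
and is zero elsewhere. Strong convexity proves the claim.

On a new list with an unseen index, $\hat w_\lambda$ pays $M\Delta/2$ on the grade $1$ documents. Such lists have probability at least $1/2$. Now lower the coefficient of $\e_0$ from $4$ to $4/(1+\Delta/2)$. This removes all grade $1$ loss, does not increase the grade $0$ loss, and costs at most $\Delta$ on the grade $2$ document. So the excess risk of $\hat w_\lambda$ is at least
\[
\Big(\frac M4-1\Big)\Delta\ge\frac{M\Delta}8\ge\frac{m^{3/4}}{144\sqrt n}.
\]
Excess risk is nonnegative on all other samples, so its expectation is at least half of this. \qed

\end{document}
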